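# When Is the Sign of a Causal Effect Identified? Complete Criteria with Application to Algorithm-Assisted Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether to adopt a treatment or an algorithm often depends only on the sign of its effect. Imai et al. (2023) showed that an experiment on pretrial risk assessment identifies the signs of certain principal causal effects without identifying their sizes. We determine exactly when this can happen. Consider any discrete causal graph with unmeasured confounders, any set of monotone edges, and any collection of experiments. We prove that the sign of a counterfactual mean is identified if and only if the quantity being averaged is the product of two structurally independent factors, one with an identified mean and the other nonnegative. For average, conditional, and principal causal effects, this yields necessary and sufficient graphical criteria that can be checked in polynomial time. Under a condition on the monotone edges, we also obtain a complete criterion when their directions are unknown. Without monotonicity, the sign of a treatment effect is identified only if its size is. For a confounded judge with three or more options, no experiment that sets the values of observed variables identifies the sign of the algorithm's effect on preventable cases, even if the decision itself is randomized.

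## 1 Introduction

Many policy questions concern the direction of an effect. A court wants to know whether a risk assessment makes its judges stricter with the right people. A physician wants to know which of two treatments is better for a patient. Such questions demand less than a numerical estimate, and one may hope to answer them under weaker assumptions.

Imai et al. (2023) found a case in which this hope is realized. When an algorithmic recommendation is provided at random and the judge's decision is binary, the signs of its effects within principal strata are identified despite arbitrary confounding between the decision and the outcome. Their application, however, has three decision levels, and for it they assume unconfoundedness. This raises a general question: which assumptions and designs identify the sign of a causal quantity?

In this paper, we answer this question for discrete causal graphs. Theorem 1 shows that an identified sign always comes from an algebraic factorization. Theorems 2 and 3 locate the factors in the graph, and Theorem 4 treats monotonicity of unknown direction. The main difficulty is necessity. Two observationally equivalent models with different effects do not refute the identification of a sign. The effects must have opposite signs, and both models must respect every monotonicity assumption.

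Complete methods exist for identifying the *values* of interventional and counterfactual probabilities (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2008). Maiti et al. (2025) give an identification algorithm that exploits monotonicity. Ben-Michael et al. (2024) and Koch and Imai (2026) identify differences of counterfactual risks in particular designs. For *signs*, Wellman (1990) and VanderWeele and Robins (2010) give sufficient conditions based on signed paths. Shaikh and Vytlacil (2011), Machado et al. (2019), and Cui and Tchetgen Tchetgen (2021) study instrumental variable models, while van Seeventer and Salehkaleybar (2026) study stationary dynamical systems. Bounds can settle a sign for a given data distribution (Balke and Pearl, 1997; Duarte et al., 2024), but this does not say whether a design will always do so. To our knowledge, no necessary and sufficient condition for signs has been given for general nonparametric graphs.

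Our proofs borrow the c-factors of Tian and Pearl (2002), the parameterizations of Drton and Richardson (2008) and Evans and Richardson (2019), and the strategy of Evans (2018) of perturbing an independent distribution. We apply these ideas to the joint distribution of all potential outcomes, and then study how a causal effect factors as a polynomial.

## 2 Signs in the Evaluation of Pretrial Risk Assessment

In the experiment of Imai et al. (2023), $Z\in\{0,1\}$ indicates whether the judge is shown the Public Safety Assessment (PSA). The judge chooses a bail level $D\in\{0,\dots,k\}$, and $Y\in\{0,1\}$ records a negative outcome such as a new crime. The potential outcome $Y(d)$ is assumed to be nonincreasing in $d$. A case with risk level $R=\sum_d Y(d)$ equal to $r\in\{1,\dots,k\}$ is *preventable*, and $r$ is the mildest decision that prevents the outcome. The average principal causal effect for such cases is

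$$\mathsf{APCEp}(r)=\Pr\{D(1)\ge r\mid R=r\}-\Pr\{D(0)\ge r\mid R=r\}. \tag{1}$$

For $k=1$, their Theorem 1 gives

$$\mathsf{APCEp}(1)=\frac{\Pr(Y=1\mid Z=0)-\Pr(Y=1\mid Z=1)}{\Pr(R=1)}.$$

The numerator is identified, and the denominator is unknown but positive. We will show that, when the directions of monotonicity are known, every identified sign has an explanation of this kind.

## 3 The Proposed Identification Theory

### 3.1 The Setup

The observed variables $V_i\in\{0,\dots,k_i\}$, $k_i\ge1$, are the vertices $i\in V$ of a directed acyclic graph, numbered so that parents precede children. Each vertex counts as its own ancestor and descendant. The *response type* $T_i$ is the random function that maps values of the parents $\mathrm{pa}(i)$ to the value of $V_i$. Every potential outcome is a function of $T=(T_i)_{i\in V}$.

**Assumption 1 (Unmeasured Confounding).** *For a given family $\mathcal L$ of vertex sets containing all singletons, there are independent latent variables $U_L$, $L\in\mathcal L$, such that $T_i$ is a function of $\{U_L:i\in L\}$.*

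The latent variables are otherwise arbitrary. We write $i\leftrightarrow j$ if some $L$ contains both vertices. A nonempty set is *connected* if the bidirected edges within it connect it. The *districts* of a set are its maximal connected subsets. Two disjoint sets are *separated* if no bidirected edge joins them, in which case their response types are independent.

**Assumption 2 (Monotonicity).** *Each directed edge is marked $+$, marked $-$, or unmarked. If $j\to i$ is marked $+$ (respectively $-$), then $T_i$ is nondecreasing (nonincreasing) in $V_j$ for all values of the other parents.*

**Assumption 3 (Positivity).** *Every combination of types permitted by Assumption 2 has positive probability.*

Let $\mathcal M$ be the set of laws of $T$ satisfying these assumptions. A *design* is a nonempty collection $\mathcal E$ of vertex sets. The *data* are the distributions of the observed variables under every intervention that fixes the values of some $J\in\mathcal E$. Thus $\mathcal E=\{\emptyset\}$ gives a single observed distribution. A treatment randomized within that distribution is a vertex without parents or bidirected edges.

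The c-factor of a set $A$ is

$$Q_A(v)=\Pr\{T_i(v_{\mathrm{pa}(i)})=v_i\text{ for all }i\in A\}.$$

A set is *reachable* if it can be obtained from $V\setminus J$, for some $J\in\mathcal E$, by repeatedly passing to a district or deleting a vertex that has no child in the current set. Connected reachable sets are called *intrinsic*. Their c-factors are identified.

To test a connected set $S\subseteq V\setminus J$, start from $V\setminus J$. Alternately keep the district containing $S$ and the ancestors of $S$ within the current set, until nothing changes. The resulting *closure* is reachable, and by induction it lies in every set that is reachable from $V\setminus J$ and contains $S$. Hence $S$ is intrinsic exactly when it equals its closure for some $J$.

### 3.2 Causal Quantities of Interest

A *causal quantity* $\psi$ is a ratio of polynomials in the probabilities $\Pr(T=t)$ whose denominator is positive on $\mathcal M$. This class includes average and conditional effects, principal and mediation effects, differences of expected counterfactual utilities, and fairness gaps.

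The quantity is *identified* if laws with the same data give it the same value. Its *sign is identified* if no two laws with the same data give it strictly opposite signs. Both are properties of the model and the design, so they can be assessed before any data are collected.

### 3.3 Nonparametric Identification

Our first result applies to every causal quantity.

**Theorem 1 (Factorization).** *Suppose that Assumptions 1–3 hold.*

*(a) The sign of $\psi$ is identified if and only if $\psi=\psi_1\psi_2$, where $\psi_1$ is a polynomial in the c-factors of intrinsic sets and $\psi_2$ is a causal quantity that is nonnegative on $\mathcal M$.*

*(b) If the numerator of $\psi$ is $\mathbb E\{g(T)\}$, the sign is identified if and only if, for all permitted types,*

$$g(T)=g_1(T_{A_1})\,g_2(T_{A_2}),$$

*where $A_1$ and $A_2$ are separated and possibly empty, $\mathbb E(g_1)$ is identified, and $g_2\ge0$.*

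*(c) If the sign is not identified, both signs are compatible with every member of a nonempty open subset of the possible data distributions.*

Appendix S2 contains the proof. Part (b) turns a statement about populations into an identity that holds for each unit. Part (c) shows that a failure of identification cannot be removed by excluding a negligible set of distributions.

### 3.4 A Graphical Criterion

Let $Z$ be a set of treatments with two values $z$ and $z'$, and let $Y\notin Z$ be an outcome. Let $C$ be a possibly empty set of covariates, none of which descends from $Z$. Consider

$$\tau=\mathbb E\{Y(z')-Y(z)\mid V_C=c\}.$$

Let $A$ be the set of ancestors of $\{Y\}\cup C$ once $Z$ is removed from the graph. A *causal path* is a directed path that starts at a treatment on which $z$ and $z'$ differ, continues within $A$, and ends at $Y$. We assume that one exists, since otherwise $\tau=0$. The criterion uses three constructions.

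1. **Bottlenecks.** A bottleneck is a binary variable in $A\setminus\{Y\}$ that lies on every causal path. List the bottlenecks in order as $B_1,\dots,B_{m-1}$, and put $B_0=Z$ and $B_m=Y$.

2. **Segments.** Segment $j$ consists of the portions of the causal paths between $B_{j-1}$ and $B_j$. It is *monotone* if all its edges are marked and all its paths have the same sign. The sign of a path is the product of its marks, reversed if it starts at a treatment that is lower under $z'$ than under $z$.

3. **Blocks.** In the graph on $A$, delete the directed edges leaving $C$ and the bottlenecks. The blocks are the components of the remaining graph, using both directed and bidirected edges. Segment $j$ belongs to the block that contains $B_j$.

**Theorem 2 (Sign of a Treatment Effect).** *Under Assumptions 1–3, the sign of $\tau$ is identified if and only if every block satisfies at least one of the following conditions:*

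*(i) all of its districts are intrinsic;*

*(ii) all of its segments are monotone.*

*If no segment is monotone, the sign of $\tau$ is identified only if $\tau$ is identified.*

The proof is in Appendix S3. The criterion can be checked in time polynomial in the sizes of the graph and the design. Bottlenecks are found by deleting one vertex at a time, path signs are propagated in topological order, and condition (i) is checked by computing closures. Notably, the state spaces matter only through which variables are binary.

### 3.5 Ordinal Decision

We now allow the variables $Z$, $D$ and $Y$ of Section 2 to be part of an arbitrary graph. Suppose that there are directed paths from $Z$ to $Y$ and that $D$ lies on all of them. Suppose also that all directed paths from $D$ to $Y$ are marked and have negative sign. The effect (1) may additionally be conditioned on $V_C=c$. Form segments and blocks as above, counting $D$ as a bottleneck even when it is not binary.

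**Theorem 3 (Sign of a Principal Causal Effect).** *Under Assumptions 1–3, the sign of $\mathsf{APCEp}(r)$ is identified if and only if every block satisfies condition (ii) or the following condition:*

*(i′) all of its districts are intrinsic and, if $k\ge2$, none contains both $D$ and a child of $D$.*

*If $k\ge2$ and no segment between $Z$ and $D$ is monotone, the sign is identified only if $\mathsf{APCEp}(r)$ is identified.*

This is also proved in Appendix S3. The additional requirement in (i′) does not involve the design, so further experiments cannot help to meet it.

### 3.6 Monotonicity of Unknown Direction

A researcher may believe that an edge acts in the same direction for all units without knowing which direction. We mark such edges $\pm$ and take the union of the models over all choices of directions. In this subsection, $\mathcal E=\{\emptyset\}$.

**Assumption 4 (Single Monotone Chain).** *If $u\to w$ is marked $\pm$, then $u$, and every vertex with a directed path of marked edges to $u$, has at most one incoming marked edge.*

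This holds, for example, if each variable is assumed monotone in at most one parent. Following marked edges backward from $u$ then gives a unique chain $w=x_0\leftarrow u=x_1\leftarrow x_2\leftarrow\cdots$. Let $S$ be the closure of $\{w\}$. We call the edge *instrumented* if the chain has a first vertex $x_n$ outside $S$ and, for $1\le j\le n$, the only child of $x_j$ in $S$ is $x_{j-1}$.

**Theorem 4 (Unknown Directions).** *Under Assumptions 1–4, the direction of an edge marked $\pm$ is identified if and only if the edge is instrumented. The sign of $\tau$ is identified if and only if, in every block violating (i), all segments are monotone for every choice of directions and all their $\pm$ edges are instrumented.*

Appendix S4 contains the proof. For $Z\to D\to Y$ with $D\leftrightarrow Y$ and both edges marked $\pm$, we recover the known result that an instrument identifies the sign of the effect of $D$ (Shaikh and Vytlacil, 2011; Machado et al., 2019).

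Assumption 4 cannot be dropped. Take binary variables with $W_j\to X_j\overset{+}{\to}D$ for $j=1,2$ and $D\overset{\pm}{\to}Y$. Add the bidirected edges

$$D\leftrightarrow Y,\qquad Y\leftrightarrow W_1\leftrightarrow X_2,\qquad Y\leftrightarrow W_2\leftrightarrow X_1.$$

The closure of $\{Y\}$ is the whole graph, so there is no instrument. Yet $T_{X_j}$ is independent of $(T_{W_j},T_D,T_Y)$. If $D\to Y$ is increasing, it follows that

$$\mathbb E\{\mathbb E(Y\mid X_1=1,W_1)\}>\mathbb E\{Y(X_1=1,X_2=0)\}>\mathbb E\{\mathbb E(Y\mid X_2=0,W_2)\}.$$

If it is decreasing, both inequalities reverse. The two outer terms therefore reveal the direction.

## 4 Application

### 4.1 Average Principal Causal Effects

The pretrial experiment has the graph $Z\to D\overset{-}{\to}Y$, with covariates $X$ pointing to $D$ and $Y$. The judge's private information adds $D\leftrightarrow Y$. There is one block, whose districts $\{X\}$ and $\{D,Y\}$ are intrinsic, and the segment $Z\to D$ is not monotone.

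For $k=1$, Theorem 3 recovers the result in Section 2. For the three bail levels actually analyzed, condition (i′) fails. The signs of $\mathsf{APCEp}(1)$ and $\mathsf{APCEp}(2)$ are then not identified under any design, including one that randomizes bail.

A further measurement can help. Suppose that bail acts only through custody $M$, so that $D\overset{+}{\to}M\overset{-}{\to}Y$, and that $M$ has no bidirected edge. Then (i′) holds for every $k$, and the effects are identified although $D\leftrightarrow Y$ remains. This is a front-door argument.

### 4.2 Optimal Decision Rule

Choosing the better of two bail levels for each covariate value requires only the sign of a conditional effect. Consider $D\overset{+}{\to}M\to Y$ with $X$ pointing to all three variables. Suppose that the arrestee's unrecorded finances create $D\leftrightarrow M$, and leave the effect of custody unrestricted.

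If $M$ is binary and we condition on $X$, the blocks are $\{X\}$, $\{M\}$ and $\{Y\}$. The block $\{M\}$ satisfies (ii), and the others satisfy (i). The rule that minimizes the expected outcome is therefore identified, although the effect of bail is not.

Without conditioning on $X$, the blocks merge, and the sign of the population average effect is not identified. If custody has three levels, it is no longer a bottleneck, and the optimal rule is not identified either.

## 5 Concluding Remarks

We have characterized when a design identifies the direction of a causal effect. A treatment effect splits into one factor for each block of the graph. Its sign is identified exactly when each factor is identified from the data or has a sign fixed by monotonicity.

The results have three limitations. First, they concern discrete structural models and do not cover equality restrictions such as $Y(k)=0$. Second, when a criterion fails, particular data may still yield bounds that exclude zero. Third, the case of unknown directions remains open without Assumption 4, and the example in Section 3.6 shows that it involves further identification strategies.

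# Supplementary Appendix: Proofs of the Theorems

## S1 Lemmas

Write $e_i(\pi,a)=\mathbf 1\{T_i(\pi)=a\}$ and $I_{A,v}=\prod_{i\in A}e_i(v_{\mathrm{pa}(i)},v_i)$, so that $Q_A(v)=\mathbb E(I_{A,v})$. In this section $A$ denotes an arbitrary vertex set.

**Lemma S1.** *On the permitted types of vertex $i$, the constant $1$ and the functions $e_i(\pi,a)$, $a\ge1$, are linearly independent.*

*Proof.* It suffices to treat the indicators $\mathbf 1\{T_i(\pi)\ge a\}$. The marks partially order the parent configurations $\pi$. Start from the zero function. For $a=1,\dots,k_i$, raise its values from $a-1$ to $a$ one configuration at a time, taking larger configurations first. Every function obtained is permitted, and each step switches exactly one indicator. Hence all coefficients in a linear relation vanish. $\square$

**Leading parts.** Let $F_A$ be the space of real functions of $T_A$, and let $\bar F_i$ be $F_{\{i\}}$ modulo constants. The *leading part* $[f]$ of $f\in F_A$ is its image in $\bigotimes_{i\in A}\bar F_i$. It vanishes exactly when $f\in\sum_{i\in A}F_{A\setminus\{i\}}$.

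Let $\Lambda_i(\pi)\subseteq\bar F_i$ be spanned by the classes of $e_i(\pi,a)$. By Lemma S1, these spaces form a direct sum over $\pi$, and every nonconstant function of $T_i(\pi)$ has a nonzero class. After fixing a complement to this sum, we may speak of the *component* of $[f]$ in $\bigotimes_i\Lambda_i(\pi_i)$ for each list $(\pi_i)_{i\in A}$.

**Coordinates.** For intrinsic $S$, call $I_{S,v}$ *observable* if $v_i\ne0$ at every $i\in S$ with no child in $S$. Here $v$ is an assignment to $S\cup\mathrm{pa}(S)$. The observable functions have linearly independent leading parts. Indeed, the component containing $[I_{S,v}]$ determines $v$ except at the childless vertices, and the factors at those vertices range over bases.

For each connected $S$, choose $\Phi_S\subseteq F_S$ whose leading parts form a basis, including the observable functions when $S$ is intrinsic. The coordinates are the numbers $\xi_\phi=\mathbb E(\phi)$, and $\phi\in\Phi_S$ has *support* $S$. Write $\xi=(\theta,\eta)$, where $\theta$ collects the observable coordinates. Let $\Xi$ be the image of $\mathcal M$.

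Consider all products of one element of $\Phi_S$ for each district $S$ of a set $A'$. As $A'$ ranges over subsets of $A$, these products span $F_A$ by induction on $|A|$. Their number is $\dim F_A$, so they form a basis. By independence, their means are distinct monomials in $\xi$. Therefore

$$\mathbb E\{g(T)\}=p_g(\xi),$$

where $g\mapsto p_g$ is a linear bijection onto the span of the monomials whose variables have pairwise separated supports. Moreover, $p_{gg'}=p_gp_{g'}$ when $g$ and $g'$ depend on separated sets.

**Random signs.** For connected $S$, put independent uniform signs on the edges of a bidirected spanning tree of $S$. Include each sign in a latent variable shared by the edge's endpoints. Let $\sigma_i$ be the product of the signs incident to $i$. For $S'\subseteq S$,

$$\mathbb E\prod_{i\in S'}\sigma_i=\mathbf 1\{S'=\emptyset\text{ or }S'=S\}. \tag{S1}$$

**Lemma S2.** *(a) The data and $\theta$ are continuous functions of each other. (b) The interior $\Xi^\circ$ is connected and dense in $\Xi$. (c) $\mathbb E(g)$ is identified if and only if $p_g$ does not involve $\eta$.*

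*Proof.* (a) The data are the functions $Q_{V\setminus J}$, $J\in\mathcal E$. If $i$ has no child in $A$, then $Q_{A\setminus\{i\}}=\sum_{v_i}Q_A$. If $S$ is a district of $A$, independence and telescoping give

$$Q_S=\prod_{i\in S}\frac{Q_{\{j\in A:\,j\le i\}}}{Q_{\{j\in A:\,j<i\}}}.$$

The denominators are positive. Thus the data determine all reachable c-factors, and hence $\theta$.

Conversely, we show by induction on $|A|$ that $Q_A(v)$ is a polynomial in $\theta$ for reachable $A$. If $A$ is disconnected, factor over its districts. Otherwise, apply $e_i(\pi,0)=1-\sum_{a\ge1}e_i(\pi,a)$ at each childless vertex with $v_i=0$. This leaves observable functions and indicators of smaller reachable sets.

(b) Let $\nu$ be the uniform law on the permitted types. For each $i$, fix a basis of the functions of $T_i$ with mean zero under $\nu$. Let $\alpha$ index a connected set $S_\alpha$ together with one basis function $h_{\alpha i}$ for each $i\in S_\alpha$. Put $h_\alpha=\prod_ih_{\alpha i}$. There are as many indices as coordinates.

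Take independent sign systems $(\sigma_{\alpha i})_{i\in S_\alpha}$. Given the signs, draw the $T_i$ independently with densities

$$1+\sum_{\alpha:\,i\in S_\alpha}a_{\alpha i}\sigma_{\alpha i}h_{\alpha i}$$

relative to the uniform laws. For small $a_{\alpha i}$, the resulting law is in $\mathcal M$. By (S1), its density is a polynomial in the products $a_\alpha=\prod_ia_{\alpha i}$, of the form $1+\sum_\alpha a_\alpha h_\alpha+O(\|a\|^2)$. The vector $a$ fills a neighborhood of zero.

The Jacobian of $\xi$ at $a=0$ has entries $\mathbb E_\nu(\phi h_\alpha)$. These vanish unless $S_\alpha$ lies in the support of $\phi$. Each diagonal block pairs a basis of $\bigotimes_{i\in S}\bar F_i$ with a basis of its dual. The Jacobian is therefore invertible, and $\xi(\nu)\in\Xi^\circ$.

Now fix $\mu\in\mathcal M$ and $\delta\in(0,1]$. For $\mu'\in\mathcal M$, draw $T\sim\mu$ and $T'\sim\mu'$ independently. Replace each $T_i$ by $T_i'$ independently with probability $\delta$. The new law is in $\mathcal M$. Its coordinate at $\phi\in\Phi_S$ equals $\delta^{|S|}\xi_\phi(\mu')$ plus a polynomial in coordinates of $\mu'$ with smaller supports.

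This triangular map is a homeomorphism of the coordinate space that sends $\Xi$ into itself. It therefore sends $\xi(\nu)$ to an interior point. As $\delta$ decreases from $1$ to $0$, these points trace a path from $\xi(\nu)$ to $\xi(\mu)$. This proves density and connectedness.

(c) Sufficiency follows from (a). Conversely, if $\mathbb E(g)$ is identified, then $p_g$ is constant in $\eta$ on an open box in $\Xi^\circ$, and hence everywhere. $\square$

The next lemma is a form of the classical sign-changing criterion (Bochnak et al., 1998).

**Lemma S3.** *Suppose that an irreducible real polynomial $f$ takes both signs on a connected open set $\Omega$ and does not divide the polynomial $q$. Then $f=0$ and $q\neq0$ at some point of $\Omega$.*

*Proof.* The closures of $\{f>0\}$ and $\{f<0\}$ cover $\Omega$, so they meet in it. Thus $f$ takes both signs in some open box within $\Omega$. Join two generic points of opposite sign by changing one coordinate at a time. Along one of these line segments, say in coordinate $\zeta$, the sign changes. All nearby parallel segments therefore contain zeros of $f$.

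Since $f$ involves $\zeta$, Gauss's lemma gives polynomials $a,b$ such that $af+bq$ is nonzero and free of $\zeta$. If $q$ vanished at all the zeros just found, this polynomial would vanish on an open set, which is impossible. $\square$

## S2 Proof of Theorem 1

The factorizations in (a) and (b) are sufficient by Lemma S2(a) and the independence of separated sets.

For necessity, write the numerator of $\psi$ as a polynomial $p(\xi)$, which we may assume is nonzero. Let $p=p_1p_2$, where $p_1$ collects the irreducible factors free of $\eta$. We claim that

$$\text{the sign of }\psi\text{ is identified}\iff p_2\text{ does not take both signs on }\Xi. \tag{S2}$$

The implication from right to left is immediate. Suppose that $p_2$ takes both signs on $\Xi$, and hence on $\Xi^\circ$. Then so does one of its irreducible factors $f$ of odd multiplicity $s$. Write $p=f^sh$, with $h$ not divisible by $f$. The factor $f$ involves some coordinate $\eta_0$ of $\eta$, and it does not divide $h\,\partial f/\partial\eta_0$.

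By Lemma S3, there is a point of $\Xi^\circ$ at which $f=0$, $h\ne0$ and $\partial f/\partial\eta_0\ne0$. Moving $\eta_0$ slightly in the two directions gives opposite signs of $p$ with the same $\theta$. These signs persist when $\theta$ is perturbed. This proves (S2) and (c). Changing the signs of both $p_1$ and $p_2$ if necessary gives (a).

For (b), $p=p_g$ has degree at most one in each variable, so $p_1$ and $p_2$ share no variable. Consequently, the product of any monomial of $p_1$ and any monomial of $p_2$ occurs in $p_g$, and its variables have pairwise separated supports. It follows that $p_j=p_{g_j}$ for functions $g_1,g_2$ of separated sets, and that $g=g_1g_2$. The mean of $g_1$ is identified. Finally, $\mathbb E(g_2)\ge0$ on $\mathcal M$ implies $g_2\ge0$, because every point mass is a limit of product laws in $\mathcal M$. $\square$

## S3 Proof of Theorems 2 and 3

We first write the effect as a product over blocks. Call $B_1,\dots,B_m$ and the members of $C$ *terminals*. Give each terminal a score $f_i$. This is $\mathbf 1\{v_i=c_i\}$ for $i\in C$, it is $\mathbf 1\{d\ge r\}$ for $D$ in Theorem 3, and it is the identity otherwise.

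Evaluate the variables in $A$ recursively, with the edges out of $C$ carrying $c$ and the edges out of $B_j$ carrying a prescribed value $b_j$. Denote the results by $V_i^*$. Each $b_j$ ranges over a pair of values: $(z,z')$ for $j=0$, $(0,1)$ for a binary bottleneck, and $(r-1,r)$ for $D$.

A vertex of $A$ that descends from $Z$ cannot be an ancestor of $C$. Thus every vertex affected by a change in $b_{j-1}$ lies on a causal path, within segment $j$. In particular, the change affects only the block of $B_j$ and no other terminal. Let $g_j$ be the change in the score of $B_j$ as $b_{j-1}$ moves from its first value to its second.

For binary $B,B'$ and any function $h$,

$$h(B')-h(B)=(B'-B)\{h(1)-h(0)\}. \tag{S3}$$

Apply this at each binary bottleneck. In Theorem 3, also use $\mathbf 1\{R=r\}=Y(r-1)-Y(r)$. Up to a fixed sign, the numerator of the effect is then the mean of

$$g=\prod_{i\in C}f_i(V_i^*)\prod_{j=1}^mg_j=\prod_Kg_K,$$

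where $g_K\in F_K$ collects the factors whose terminals lie in block $K$. Explicitly,

$$g_K=\sum_{b,v}\pm\prod_{\text{nonterminal }i\in K}e_i(\pi_i,v_i)\prod_{\text{terminal }i\in K}f_i\{T_i(\pi_i)\}. \tag{S4}$$

Here $b$ ranges over the inputs to the segments of $K$, $v$ ranges over the values of its nonterminals, and $\pi_i$ is the resulting parent configuration. Every nonterminal has a child in $K$, so distinct pairs $(b,v)$ give distinct lists $(\pi_i)$. The terms of (S4) thus give distinct nonzero components of $[g_K]$. In particular, $g_K$ depends on every $T_i$, $i\in K$.

We will use the following *path types*. Choose one path in each segment of $K$. Let each vertex after the start of a chosen path depend only on its predecessor, through a two-valued threshold function that distinguishes the two values it receives. At a terminal, choose two values with different scores. Make all other vertices constant, with value $c_i$ for $i\in C$. For these types, $g_K\ne0$.

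**Lemma S4.** *For each block $K$: (a) $p_{g_K}$ is irreducible; (b) $g_K$ does not take both signs if and only if (ii) holds; (c) $\mathbb E(g_K)$ is identified if and only if (i) holds, with (i′) replacing (i) in Theorem 3.*

*Proof.* (a) As in the proof of Theorem 1(b), a nontrivial factorization gives $g_K=g'(T_{K'})g''(T_{K''})$ for a partition of $K$ into nonempty separated sets. By the definition of a block, an undeleted directed edge crosses this partition. Say that a nonterminal $u\in K'$ has a child in $K''$.

Suppose first that $u$ also has a child in $K'$. Take two lists $(\pi_i)$ from (S4), one with $v_u=0$ and one with $v_u=1$. Since $[g_K]=[g']\otimes[g'']$, the $K'$ part of the first list and the $K''$ part of the second index another nonzero component. In it, two children receive different values of $u$. No such component occurs in (S4). Hence all children of $u$ within $K$ lie in $K''$.

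By fixing the arguments of one factor, we see that $g'$ and $g''$ are linear combinations of products with one $e_i$ per vertex. Lemma S1 shows that the $e_i$ obey the same linear relations with or without marks. The identity $g_K=g'g''$ therefore extends to unrestricted types, which we use for the rest of (a).

Let $\lambda$ map the values of $u$ to themselves. Replacing $T_u$ by $\lambda\circ T_u$ has the same effect on $g_K$ as making each child of $u$ apply $\lambda$ to its input from $u$. The first operation changes only $g'$, and the second changes only $g''$. Evaluating this equality at a point where $g''\neq0$ shows that the operation multiplies $g'$, and hence $g_K$, by a constant $\chi(\lambda)$.

If $\lambda$ is constant, the result does not depend on $T_u$, so $\chi(\lambda)=0$. Thus $g_K$ vanishes whenever $T_u$ is constant. Considering path types, we conclude that $u$ lies on every path of some segment, and hence on every causal path. As $u$ is not a bottleneck, it has at least three values.

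Now let $\lambda$ send $1$ to $0$ and fix the other values. Path types in which $u$ takes the values $\{0,1\}$ give $\chi(\lambda)=0$. Those in which it takes $\{0,2\}$ give $\chi(\lambda)=1$. This is a contradiction.

(b) In a monotone segment, all paths from the start to any given vertex have the same sign. By induction in topological order, each vertex moves weakly in that direction. Hence $g_j$ does not take both signs.

Conversely, path types can be chosen to respect the marks. Then $g_j$ has the sign of the chosen path, and either sign is available if the path has an unmarked edge. A segment that is not monotone therefore lets us reverse the sign of $g_K$.

(c) For sufficiency, use (S3) in reverse at each binary bottleneck whose two adjacent segments both belong to $K$. This restores the edges out of that bottleneck. Expand the result over the values of the variables in $K$. In each term, every variable has one value, shared by its own indicator and those of its children. The only possible exception is $D$ when $k\ge2$, and (i′) places $D$ and its children in different districts. Each term is therefore a multiple of a product of functions $I_{S,v}$ over the districts of $K$. Its mean is identified.

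For necessity, suppose that $p_{g_K}$ is free of $\eta$. Then the nonzero tensor $[g_K]$ is a combination of products of leading parts of observable functions, one for each district of $K$. All districts are consequently intrinsic.

Suppose that one district contains $D$ and a child $w$ of $D$. Consider a component in which $w$ receives the value $d$ from $D$. Every observable product in this component has the class of $e_D(\pi_D,d)$ as its factor at $D$. In (S4), that factor is the class of $\mathbf 1\{T_D(\pi_D)\ge r\}$, and both $d=r-1$ and $d=r$ occur. By Lemma S1, $\mathbf 1\{a\ge r\}$ must be an affine function of $\mathbf 1\{a=r-1\}$ on $\{0,\dots,k\}$, and also an affine function of $\mathbf 1\{a=r\}$. The first requirement forces $r=1$ and the second forces $r=k$. Hence $k=1$. $\square$

Blocks are separated, so $p_g=\prod_Kp_{g_K}$. By Lemmas S2(c) and S4(a), the polynomial $p_2$ in (S2) is the product over blocks whose means are not identified. Since point masses are limits of laws in $\mathcal M$, it takes both signs exactly when the corresponding product of the $g_K$ does. These are nonzero functions of disjoint arguments, so this happens exactly when one of them takes both signs. Parts (b) and (c) of Lemma S4 now give both criteria.

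It remains to prove the final assertions. Up to sign, the denominator of the effect is the mean of $g$ with certain factors $g_j$ omitted. These are all the $g_j$ in Theorem 2, and those between $Z$ and $D$ in Theorem 3. Blocks that lose no factor cancel in the ratio.

Each remaining block has a segment that is not monotone, so it satisfies (i) or (i′) if the sign is identified. Its reduced product does not depend on the inputs to the omitted segments. We may therefore restore the edges carrying these inputs when they originate in the block, and fix the inputs otherwise. The expansion used in Lemma S4(c) then identifies the mean of the reduced product as well. $\square$

## S4 Proof of Theorem 4

Call a kernel $q_i(a\mid\pi)$ *strict* if it is positive and each tail probability $\sum_{b\ge a}q_i(b\mid\pi)$, $a\ge1$, is strictly monotone as the marks require. Strict kernels form a nonempty open set. Each is generated by a law with full support on the permitted types. To see this, subtract a small multiple of the kernel of the uniform law. Then realize the normalized remainder by applying its quantile functions to a common uniform variable.

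**Lemma S5.** *Suppose that $u\to w$ is marked $\pm$ and is not instrumented. Fix all other directions. For every $(q_i)_{i\ne w}$ in a nonempty open set of kernels, there are two laws with the same data and opposite directions of $u\to w$. Under both, the types $T_i$, $i\ne w$, are independent with kernels $q_i$.*

*Proof.* Let $S$ be the closure of $\{w\}$. Then $|S|\ge2$, since otherwise the edge is instrumented. Every vertex in $W=\{S\cup\mathrm{pa}(S)\}\setminus\{w\}$ has a child in $S$.

Let $l\ge0$ be maximal such that $x_1,\dots,x_l$ lie in $S$ and each has only its chain successor as a child in $S$. If $x_{l+1}$ exists, it has a child in $S$ other than $x_l$. This follows from maximality if $x_{l+1}\in S$, and from the edge not being instrumented otherwise. Assign to each $x\in W$ a child $\mathrm{ch}(x)\in S$, with $\mathrm{ch}(x_{l+1})\ne x_l$.

*Step 1: choosing the kernels.* For small $\delta>0$, put $|t_j|=\delta^{2^{l-j}}$ for $1\le j\le l$. Put $|t_{l+1}|=\delta$ if $x_{l+1}$ exists, and omit all terms containing $t_{l+1}$ otherwise. Take $t_1>0$, and for $j\ge2$ give $t_j$ the sign of the edge $x_j\to x_{j-1}$.

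For $i\in S$, choose a positive probability function $r_i$ with mean $1/2$. Put $\rho_i=r_i(v_i)(v_i-1/2)$ and $\ell_j=v_{x_j}-1/2$. The function $\rho_i$ never vanishes, sums to zero, and has positive sums over $\{v_i\ge a\}$ for $a\ge1$. Set

$$q_{x_j}=r_{x_j}(v_{x_j})\,(1+t_{j+1}\ell_j\ell_{j+1}),\qquad 1\le j\le l.$$

Give every other vertex except $w$ a strict kernel that does not depend on $\delta$.

*Step 2: an expansion.* There are unique coefficients $c_\alpha$, indexed by assignments $\alpha$ to $W$, such that

$$t_1\ell_1\prod_{i\in S\setminus\{w\}}\frac{q_i}{\rho_i}=\sum_\alpha c_\alpha\prod_{x\in W}\mathbf 1\{v_x\ge\alpha_x\}. \tag{S5}$$

Apart from a fixed factor that does not involve $x_1,\dots,x_l$, the left side is $t_1\ell_1\prod_{j=1}^l(\ell_j^{-1}+t_{j+1}\ell_{j+1})$. Expanding one factor at a time gives

$$\sum_{j=1}^l t_1\cdots t_j\,\ell_1\cdots\ell_{j-1}\prod_{i=j+1}^l(\ell_i^{-1}+t_{i+1}\ell_{i+1})\;+\;\prod_{j=1}^{l+1}t_j\ell_j.$$

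The $j$th summand does not involve $v_{x_j}$, so it contributes only to coefficients with $\alpha_{x_j}=0$. Since $|t_j|=\delta|t_{j+1}\cdots t_l|$, its size is $O(\delta\prod_{i\le l,\,i\ne j}|t_i|)$. The last term is $O(\delta\prod_{i\le l}|t_i|)$. Consequently,

$$c_\alpha=O\Big(\delta\prod_{j\le l:\,\alpha_{x_j}\ge1}|t_j|\Big). \tag{S6}$$

*Step 3: cancelling the edge by confounding.* For $i\in S$, let $a_{\alpha i}=\delta^{1/|S|}|t_j|$ if $i=x_{j-1}$ and $\alpha_{x_j}\ge1$ for some $1\le j\le l$. Otherwise let $a_{\alpha i}=\delta^{1/|S|}$. By (S6), the numbers $\tilde c_\alpha=c_\alpha/\prod_ia_{\alpha i}$ are bounded as $\delta\to0$. Define

$$\gamma_{\alpha i}=a_{\alpha i}\prod_{x:\,\mathrm{ch}(x)=i}\mathbf 1\{v_x\ge\alpha_x\},$$

which is a function of the parents of $i$. Take independent sign systems $(\sigma_{\alpha i})_{i\in S}$ and put

$$\tilde q_i=q_i+\rho_i\sum_\alpha\sigma_{\alpha i}\gamma_{\alpha i}\quad(i\in S\setminus\{w\}),\qquad \kappa=t_1\ell_1-\sum_\alpha\tilde c_\alpha\sigma_{\alpha w}\gamma_{\alpha w}.$$

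For small $\delta$ and all values of the signs, each $\tilde q_i$ is strict and $\kappa$ is strictly increasing in $v_u$. Indeed, all perturbations are $O(\delta^{1/|S|})$. Along $x_j\to x_{j-1}$ with $j\le l$, the original slope has order $|t_j|$ and its perturbation is $O(\delta^{1/|S|}|t_j|)$. The slope along $x_{l+1}\to x_l$ is not perturbed. By Assumption 4, $x_1,\dots,x_l$ have no other marked parents.

Equations (S1) and (S5) give, for every $v$,

$$\mathbb E\Big(\kappa\prod_{i\in S\setminus\{w\}}\tilde q_i\Big)=0.$$

Let $q_w$ be a positive kernel that ignores $u$ and is strict in the other marked parents of $w$. Given the signs, draw the types independently with full support. Use the kernels $\tilde q_i$ on $S\setminus\{w\}$, the kernels $q_i$ outside $S$, and $q_w\pm\varepsilon\kappa\rho_w$ at $w$.

For small $\varepsilon>0$, the two choices give opposite directions of $u\to w$. Both have observed distribution $\prod_{i\in V}q_i$. By (S1), the signs at vertices other than $w$ are independent and uniform, so those types are independent with kernels $q_i$.

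Finally, fix $\delta$. The coefficients in (S5) vary continuously with $(q_i)_{i\ne w}$, and all required inequalities are strict. The construction therefore works on an open set of kernels. $\square$

Lemma S5 shows that an edge whose direction is identified must be instrumented. Conversely, suppose that the edge is instrumented. The identified function $Q_S$ is the distribution of $V_S$ when all other variables are fixed. Raising $x_n$ from $0$ to $1$ then affects only the chain. By Assumption 3, it strictly changes the mean of each $x_j$, $j<n$, in the direction given by the product of the intervening marks. Comparing the changes in $w$ and $u$ reveals the direction of $u\to w$.

Now consider $\tau$. The stated condition is sufficient. Blocks satisfying (i) have identifying formulas that do not depend on the directions, and the signs of the other blocks are determined by known or identified directions.

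For necessity, apply Theorem 2 to each choice of directions. Every block $K$ violating (i) must have monotone segments under all choices. Suppose that one of these segments contains a $\pm$ edge $u\to w$ that is not instrumented. Reversing this edge reverses the sign of a path, and hence of the segment and of $\mathbb E(g_K)$, which is nonzero by Assumption 3.

The other blocks do not contain $w$. Under the two laws of Lemma S5, their means are the same nonzero polynomials in $(q_i)_{i\ne w}$. Choose kernels in the open set at which none of these polynomials vanishes. The two laws then have the same data and give $\tau$ opposite signs. $\square$
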